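# Tempered Class Probability Matching: High-Precision Label Shift Weights in Õ(N + K^{2.38}) Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Class probability matching (CPM) estimates label shift weights from $K$ nonlinear equations, built from a network's outputs on $n$ target samples. Its main attraction is computational, but only the cost of one solver iteration has been analyzed. We bound the total cost. If the output matrix has $N$ nonzero entries, a randomized algorithm solves the associated maximum likelihood problem to precision $\varepsilon$ in $(N+K^{2.38})\log^{O(1)}(nK/\varepsilon)$ expected arithmetic operations. It solves the CPM equations to that precision whenever they have a nonnegative solution. The bound needs no calibration, class separation or conditioning, and is nearly linear for dense inputs once $n\ge K^{1.38}$. The method, *tempered class probability matching*, reduces the problem to polylogarithmically many linear programs of dimension $\widetilde O(K)$. Conversely, linear programming reduces to CPM in comparable dimension, so lowering the exponent of $K$ would lower it for linear programming. We also show that deterministic solvers using only evaluations of the equations and Jacobian-vector products, such as EM and BFGS, need $\Omega(K)$ evaluations in the worst case at precision of order $K^{-5}$.

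## 1 Introduction

Under label shift, the source and target domains share their class-conditional distributions but have different class probabilities. A source predictor can then be adapted by reweighting its outputs with the ratios $q(k)/p(k)$. The task is to obtain these ratios from unlabeled target data.

One line of work matches distributions between the domains. Zhang et al. (2013) match features, and Lipton et al. (2018) match predicted labels. Wen, Betken and Hang (2024) express the feature probability ratio through the class probability ratios. They deduce that, in the population, matching features is equivalent to matching just $K$ class probabilities. Their argument for CPM is that it keeps the guarantees of feature matching at a much lower cost. However, their error bounds concern an exact minimizer, while their cost analysis gives $O(nK^2)$ operations per BFGS iteration and no bound on the number of iterations.

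A second line of work maximizes the target likelihood by EM (Saerens et al., 2002; Alexandari et al., 2020; Garg et al., 2020). The CPM equations are the stationarity conditions of that likelihood, so both lines lead to minimizing an average logarithmic loss over the simplex. The same problem underlies mixture weight estimation, Poisson inverse problems and log-optimal portfolios (Cover, 1984; Tsai et al., 2024). The first-order guarantees that are free of condition numbers depend polynomially on $1/\varepsilon$ (Criado et al., 2022; Tsai et al., 2024). Among the high-precision guarantees we know, only that of Liu et al. (2025) is nearly linear in the input size for growing $K$, and it requires a dense input with $n\ge K^{10}$.

We show that, up to logarithmic factors, the sample size enters only through the cost of reading the data. The starting point is the identity behind CPM. Wen et al. use it to eliminate the feature probability ratio completely. We keep a running estimate of that ratio and substitute the identity for only a small power of it. The resulting *tempered* equations can be solved to high precision from small weighted subsamples, and solving them repeatedly solves the original problem. Our contributions are the following.

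*(i)* We introduce tempered CPM and prove that it converges geometrically, at a rate independent of the data (Theorem 3.1).

*(ii)* We compute maximum likelihood label shift weights to high precision in expected time $\widetilde O(N+K^{2.38})$ (Theorem 5.2 and Corollary 5.3). The underlying reduction holds on any compact convex parameter set with a known bound on the likelihood ratios (Theorem 5.1).

*(iii)* We show that the dependence on $K$ cannot be improved without improving linear programming (Theorem 5.4). We also show that deterministic black-box solvers need $\Omega(K)$ evaluations of the equations at high precision (Theorem 5.5).

## 2 Preliminaries

### 2.1 Label Shift and Class Probability Matching

Let $p$ and $q$ denote the source and target distributions, with $K\ge2$ classes, and let $w_k^*=q(k)/p(k)$. Under label shift,

$$\frac{p(x)}{q(x)}=\frac1{\sum_k w_k^*\,p(k|x)}.\tag{1}$$

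Suppose we are given source frequencies $\widehat p(k)>0$, a network $\widehat p(k|x)$ and target samples $X_1,\dots,X_n$. Wen et al. (2024) derive from Eq. (1) the system

$$\widehat p(k)=\widehat p^{\,w}_q(k):=\frac1n\sum_{i=1}^n\frac{\widehat p(k|X_i)}{\sum_j w_j\widehat p(j|X_i)},\qquad k\in[K].\tag{2}$$

Put $\pi_k=w_k\widehat p(k)$, $a_{ik}=\widehat p(k|X_i)/\widehat p(k)$ and $\nu_i=1/n$. Define

$$F(\pi):=-\sum_i\nu_i\log(a_i\cdot\pi),\qquad g(\pi):=-\nabla F(\pi)=\sum_i\frac{\nu_i\,a_i}{a_i\cdot\pi}.\tag{3}$$

Then $g_k(\pi)=\widehat p_q^{\,w}(k)/\widehat p(k)$, so Eq. (2) reads $g(\pi)=\mathbf 1$.

This system can lack a nonnegative solution, for instance when some classes are absent from the target. The inequality $g(\pi)\le\mathbf 1$, on the other hand, always has a solution in the probability simplex $\Delta$. Since $g(\pi)\cdot\pi=1$, it forces equality for every class of positive weight. This is the form of CPM that we solve. Its solutions are exactly the maximum likelihood estimates.

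### 2.2 The Computational Problem

We work with Eq. (3) in the following generality.

**Assumption 2.1 (Bounded likelihood ratios).** The set $\mathcal P\subset\mathbb R^K$ is compact and convex, $a_1,\dots,a_n\in\mathbb R^K$, and the weights $\nu_i>0$ sum to one. We are given $\pi^0\in\mathcal P$ and $R\ge2$ such that
$$a_i\cdot\pi^0=1/R,\qquad 0\le a_i\cdot z\le1\quad\text{for all } i\in[n],\ z\in\mathcal P.$$

For $\mathcal P=\Delta$ and nonzero nonnegative rows, this is no restriction. Rescaling a row leaves $g$ unchanged and shifts $F$ by a constant. We may therefore scale every row to sum to one, and take $\pi^0=\mathbf 1/K$ and $R=K$.

**Definition 2.2.** A point $\pi\in\mathcal P$ with all $a_i\cdot\pi>0$ is *$\varepsilon$-matching* if $g(\pi)\cdot z\le1+\varepsilon$ for all $z\in\mathcal P$.

On the simplex this means $\max_kg_k(\pi)\le1+\varepsilon$, which one pass over the data can verify.

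**Proposition 2.3 (Matching and Likelihood).** *Let Assumption 2.1 hold and let $\pi^\star$ minimize $F$ on $\mathcal P$. Then $\pi^\star$ is $0$-matching, and every $\varepsilon$-matching $\pi$ satisfies*
$$F(\pi)-F(\pi^\star)\le\varepsilon,\qquad\sum_i\nu_i\log^2\frac{a_i\cdot\pi}{a_i\cdot\pi^\star}\le\varepsilon.$$

Time means the number of real arithmetic operations, with $\exp$ and $\log$ at unit cost. We write $N\ge n$ for the number of nonzero entries $a_{ik}$, and $\nu_{\min}=\min_i\nu_i$. We fix $\omega\le2.38$ such that $K\times K$ matrices can be multiplied in time $O(K^\omega)$. All implicit constants are absolute, and $\widetilde O$ hides powers of $\log(RK/(\varepsilon\nu_{\min}))$.

### 2.3 Two Published Tools

The first tool replaces a long sum by a short weighted one.

**Fact 2.4 (Sparsification; Jambulapati et al., 2024, Theorem 1.1).** *Let $f:\mathbb R\to[0,\infty)$ be even and computable in constant time, with*
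$$\lambda f(t)\le f(\lambda t)\le\lambda^2f(t)\qquad(\lambda\ge1,\ t\in\mathbb R).\tag{4}$$
*Let $b_1,\dots,b_n\in\mathbb R^K$ have $N\ge n$ nonzero entries. Let $B\ge 2nK$, $c_if(1)\in[1/B,B]$ and $\eta,\beta\in(0,1/2)$, and put $H=(\log B)/(\eta\beta)$. In time $(N+K^\omega)H^{O(1)}$, one can compute weights $\widetilde c_i\ge0$ such that, with probability at least $1-\beta$, at most $KH^{O(1)}$ of them are nonzero and*
$$\Big|\sum_i\widetilde c_if(b_i\cdot h)-\sum_ic_if(b_i\cdot h)\Big|\le\eta\sum_ic_if(b_i\cdot h)$$
*simultaneously for all $h$ with $\sum_ic_if(b_i\cdot h)\in[1/B,B]$.*

This is a weakened special case of the cited theorem. By Eq. (4), $\sqrt f$ is nondecreasing and subadditive on $[0,\infty)$. In that paper's terminology, it is therefore $1$-auto-Lipschitz and lower $\frac12$-homogeneous.

For the second tool, consider a feasible linear program
$$\min\{c\cdot u:\ u\in[0,1]^d,\ Eu\le e\},\qquad E\in[-1,1]^{d\times d},\quad c,e\in[-1,1]^d.\tag{5}$$
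For $\delta\in(0,1)$, *solving it to precision $\delta$* means finding $u\in[0,1]^d$ with $Eu\le e+\delta\mathbf 1$ and $c\cdot u\le\mathrm{OPT}+\delta$.

**Fact 2.5 (Linear Programming; Cohen, Lee & Song, 2019; van den Brand, 2020).** *Eq. (5) can be solved to precision $\delta$ deterministically in time $O(d^{2.38}\log(2d/\delta))$.*

The cited results concern programs in standard form. Slack variables put Eq. (5) in that form, with full row rank and $\ell_1$-radius $O(d^2)$. One then solves to precision $\delta/\mathrm{poly}(d)$ and clips to $[0,1]^d$.

## 3 Tempered Class Probability Matching Framework

**Revisit of class probability matching.** By Eq. (1), the factor $1/(a_i\cdot\pi)$ in $g(\pi)$ is the fitted feature probability ratio at $X_i$, up to the row scaling. As $\pi$ moves, this factor can change by many orders of magnitude. A local model fitted on a subsample is therefore hard to trust over a long step.

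**A tempered framework.** Let $r_i>0$ be a current estimate of the ratio, and fix $\kappa\in(0,1)$. We replace $1/(a_i\cdot\pi)$ by its weighted geometric mean with $r_i$:
$$G_r(\pi):=\sum_i\frac{\nu_i\,r_i^{1-\kappa}\,a_i}{(a_i\cdot\pi)^\kappa}=-\nabla\Phi_r(\pi),\qquad\Phi_r(\pi):=-\frac1{1-\kappa}\sum_i\nu_i\,(r_i\,a_i\cdot\pi)^{1-\kappa}.\tag{6}$$

The function $\Phi_r$ is convex, and setting $\kappa=1$ in $G_r$ recovers $g$. For $0<\tau\le1/(4R)$, we minimize $\Phi_r$ over
$$\mathcal P_\tau:=(1-R\tau)\mathcal P+R\tau\,\pi^0.$$
On this set every $a_i\cdot\pi$ lies in $[\tau,1]$.

Start from $r_i^0=R$ and $\bar\pi^0=\pi^0$. In round $m\ge1$, find $\pi^m\in\mathcal P_\tau$ with
$$\Phi_{r^{m-1}}(\pi^m)\le\min_{\mathcal P_\tau}\Phi_{r^{m-1}}+\tau^3.\tag{7}$$
Then average the ratios geometrically and the class probabilities arithmetically:
$$r_i^m=(r_i^{m-1})^{1-\kappa}(a_i\cdot\pi^m)^{-\kappa},\qquad\bar\pi^m=(1-\kappa)\bar\pi^{m-1}+\kappa\pi^m.\tag{8}$$

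**From tempered matching to exact matching.** Repeating this step solves the original problem.

**Theorem 3.1 (Convergence of Tempered Matching).** *Let Assumption 2.1 hold, $\kappa\in(0,1)$ and $0<\tau\le1/(4R)$. Any sequence satisfying Eqs. (7) and (8) has $r^m\in[1,1/\tau]^n$ and*
$$\log\max_{z\in\mathcal P}g(\bar\pi^m)\cdot z\le(1-\kappa)^m\log R+\frac{3R\tau}{\kappa}.$$

Tempering thus costs about $1/\kappa$ rounds per digit of precision. We will take $\kappa=1/\log(1/\tau)$. The factor $(a_i\cdot\pi)^{-\kappa}$ then stays between $1$ and $\mathrm e$ throughout $\mathcal P_\tau$.

## 4 Tempered Class Probability Matching Algorithm

Given $\varepsilon\in(0,1)$, set
$$\tau=\Big(\frac{\varepsilon\nu_{\min}}{16RK}\Big)^2,\quad\Lambda=\log\frac1\tau,\quad\kappa=\frac1\Lambda,\quad\eta=\frac\kappa{100},\quad T=\lceil\Lambda^2\rceil,\quad J=\Big\lceil\frac{5\Lambda}\eta\Big\rceil.\tag{9}$$
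Then $\tau\le2^{-10}$, $\kappa\le1/6$ and $\Lambda\le\tau^{-1/2}$. It remains to achieve Eq. (7) quickly.

**Expansion of the tempered objective.** At $\pi\in\mathcal P_\tau$, let
$$b_i=\frac{a_i}{a_i\cdot\pi},\qquad c_i=\nu_i(r_i\,a_i\cdot\pi)^{1-\kappa},\qquad\psi(t)=t-\frac{(1+t)^{1-\kappa}-1}{1-\kappa}.$$
For $\pi+h\in\mathcal P_\tau$, substitution into Eq. (6) gives the exact identity
$$\Phi_r(\pi+h)-\Phi_r(\pi)=-G_r(\pi)\cdot h+\sum_ic_i\psi(b_i\cdot h).\tag{10}$$
We compute the linear term on the whole sample and approximate only the remainder.

**Lemma 4.1 (Shape of the Remainder).** *With the parameters in Eq. (9), the function $f(t):=\psi(|t|)$ has the following properties.*

*(a) It is convex and satisfies Eq. (4). Moreover, $f(t)\le|t|$ and $f(1)\ge\kappa/8$.*

*(b) $\psi(t)\le(1+5\eta)f(t)$ for $t\ge-\eta$.*

*(c) $f(\eta t)\le\eta(1-\kappa/6)\psi(t)$ for $-1<t\le1/\tau-1$.*

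Part (c) is the purpose of tempering. Shortening a step shrinks the remainder faster than the linear term, by a margin $\kappa/6$ that absorbs the sampling error. For the untempered loss, the remainder is $t-\log(1+t)$, and the corresponding margin at $t\approx1/\tau$ is only $\tau\Lambda^{O(1)}$.

**The small problem.** Apply Fact 2.4 to $f,b_i,c_i$ with accuracy $\eta$, range $B=\tau^{-6}$ and failure probability $\beta=1/(4TJ)$. This gives sparse weights $\widetilde c_i$.

Next, let $t_l=\frac12\tau^6(1+\eta)^l$ for $l=0,1,\dots$, up to the first value exceeding $1/\tau$. There are $O(\Lambda^2)$ such points. Replace $f$ by the maximum of its tangents at these points and at zero:
$$\check f(t):=\max\Big\{0,\ \max_l\big[f(t_l)+f'(t_l)(|t|-t_l)\big]\Big\}.$$
The small problem is to minimize, over $z\in\mathcal P_\tau$, the convex piecewise linear function
$$M(z):=-\eta\,G_r(\pi)\cdot(z-\pi)+(1+9\eta)\sum_i\widetilde c_i\,\check f\big(\eta\,b_i\cdot(z-\pi)\big).\tag{11}$$

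---

**Algorithm 1** Tempered Class Probability Matching

**Input:** $(a_i,\nu_i)_{i=1}^n$, $\mathcal P$, $\pi^0$, $R$ and $\varepsilon$.

1. Set the parameters by Eq. (9). Put $r^0=R\mathbf 1$ and $\bar\pi^0=\pi^0$.
2. For $m=1,\dots,T$:
   - Put $r=r^{m-1}$ and $\pi=\pi^0$.
   - Repeat $J$ times:
     - compute $G_r(\pi)$ and fresh weights $\widetilde c$;
     - find $z\in\mathcal P_\tau$ with $M(z)\le\min_{\mathcal P_\tau}M+\tau^5$;
     - replace $\pi$ by $\pi+\eta(z-\pi)$.
   - Put $\pi^m=\pi$ and update $r^m,\bar\pi^m$ by Eq. (8).

**Output:** $\bar\pi^T$. For label shift, the weights are $\widehat w_k=\bar\pi_k^T/\widehat p(k)$.

---

**Comparison with existing solvers.** The table lists bounds for reaching objective error $\varepsilon$ on the simplex, with $n\ge K$ and $\nu_i=1/n$. The third to fifth rows specialize general-purpose results to this problem.

| Method | Time |
|---|---|
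| EM (Cover, 1984; see Tsai et al., 2024) | $O(N\log K/\varepsilon)$ |
| Stochastic dual averaging (Tsai et al., 2024) | $\widetilde O(K^2/\varepsilon^2)$ |
| Cutting planes (Lee, Sidford & Wong, 2015) | $\widetilde O(NK+K^3)$ |
| Interior point (Lee, Song & Zhang, 2019) | $\widetilde O(n^{2.38})$ |
| Interior point for tall inputs (Liu et al., 2025) | $\widetilde O(nK+K^{11})$ |
| **Algorithm 1** | $\widetilde O(N+K^{2.38})$ |

First-order methods can be faster at low precision, although smoothness relative to the entropy does not by itself allow them to be accelerated (Aguirre & Ostrovskii, 2026). Interior point and sequential quadratic programming methods are the usual high-precision solvers in practice (Koenker & Mizera, 2014; Kim et al., 2020). Y. Zhang (2026) gives fast methods for the special case of exponential family mixtures.

**Comparison with sparsified iterative refinement.** The inner loop follows iterative refinement (Adil et al., 2019), which Jambulapati et al. (2024) combine with sparsification for $\ell_p$ regression, $1<p\le2$. That scheme needs a margin like the one in Lemma 4.1(c), and the logarithmic loss does not have it. The new step is Theorem 3.1, which reduces the logarithmic loss to a loss that does. The outer loop is in the spirit of nonlinear rescaling methods (Polyak & Teboulle, 1997). Certifying an averaged iterate through a geometric mean is an idea also used by Cohen, Cousins, Lee and Yang (2019) for John ellipsoids.

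## 5 Theoretical Results

We first state the general reduction, then its consequences on the simplex, and finally two lower bounds. The proofs are in Appendix B.

**Theorem 5.1 (Reduction to $\widetilde O(K)$ Samples).** *Let Assumption 2.1 hold and $\varepsilon\in(0,1)$. With probability at least $3/4$, Algorithm 1 returns an $\varepsilon$-matching point using*

- *$O(\Lambda^4)$ instances of Eq. (11), each involving $K\Lambda^{O(1)}$ of the $n$ samples, and*
- *$(N+K^\omega)\Lambda^{O(1)}$ further operations.*

This covers convex side constraints on the target prior, given a feasible prior with positive entries. It also covers maximum likelihood quantum state tomography, where $\mathcal P$ is the set of $d\times d$ density matrices, $K=d^2$ and $R=d$. The cost of the small problems depends on $\mathcal P$. On the simplex they are linear programs, which gives the main result.

**Theorem 5.2 (Running Time).** *There is a randomized algorithm with the following guarantee. Given a nonnegative $n\times K$ matrix with $N$ nonzero entries and no zero row, positive weights $\nu$ summing to one, and $\varepsilon\in(0,1)$, it returns an $\varepsilon$-matching $\pi\in\Delta$ in expected time*
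$$(N+K^{2.38})\,\log^{O(1)}\frac{K}{\varepsilon\nu_{\min}}.$$
*Its output is always correct.*

The bound does not involve the rank, singular values or smallest entries of the matrix. It also holds when the solution lies on the boundary of the simplex. It applies directly to mixture weights and log-optimal portfolios, and to Poisson inverse problems by the rescaling in Tsai et al. (2024, Section 3.2).

**Corollary 5.3 (Label Shift Weights).** *Consider any network outputs, source frequencies $\widehat p(k)>0$ and $\varepsilon\in(0,1)$. Let $w^{\mathrm{ML}}$ be exact maximum likelihood weights. In expected time $(N+K^{2.38})\log^{O(1)}(nK/\varepsilon)$, one can compute $\widehat w\ge0$ with $\sum_k\widehat w_k\widehat p(k)=1$ and the following properties.*

*(a) At every target sample, $\sum_k\widehat w_k\widehat p(k|X_i)$ is within a factor $1\pm\varepsilon$ of $\sum_kw_k^{\mathrm{ML}}\widehat p(k|X_i)$.*

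*(b) If Eq. (2) has a nonnegative solution, then $|\widehat p_q^{\,\widehat w}(k)-\widehat p(k)|\le\varepsilon\,\widehat p(k)$ for every $k$. In particular, the least squares objective of Wen et al. (2024) is at most $\varepsilon^2$.*

*(c) If the row-normalized matrix $(a_{ik})$ has full column rank and smallest singular value $\sigma$, then $\sum_k\widehat p(k)^2(\widehat w_k-w_k^{\mathrm{ML}})^2\le\varepsilon^2/\sigma^2$.*

By part (c), even recovering the weights themselves costs only powers of $\log(1/\sigma)$. The next theorem shows that the linear programs cannot be avoided.

**Theorem 5.4 (CPM Is as Hard as Linear Programming).** *Solving Eq. (5) to precision $\delta$ reduces to finding $\varepsilon$-matching points for $O(\log(2d/\delta))$ strictly positive matrices. These instances have $\mathcal P=\Delta$, $K=3d+2$, $n=4d+2$, uniform weights and $\varepsilon=(\delta/2d)^{O(1)}$. The reduction uses $O(d^2)$ operations per instance.*

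Hence a bound $\widetilde O(N+K^\gamma)$ with $\gamma\ge2$ in Theorem 5.2 would solve dense linear programs in time $d^\gamma\log^{O(1)}(2d/\delta)$.

Finally, we turn to the solvers currently used for label shift. A *black-box solver* knows $n$ and $K$, and accesses the data only through queries $(\pi,h)\in\mathbb R^K\times\mathbb R^K$. A query returns $F(\pi)$, $g(\pi)$ and $\nabla g(\pi)h$, whenever these are defined. One EM step uses one query. The value and gradient of the CPM least squares objective use two.

**Theorem 5.5 (Black-Box Lower Bound).** *Let $n\ge K\ge4$, $\nu_i=1/n$ and $\varepsilon\le1/(20K^5)$. Every deterministic black-box solver that always returns an $\varepsilon$-matching $\pi\in\Delta$ makes more than $(K-4)/3$ queries on some strictly positive matrix. The matrix can be chosen so that $g(\pi)=\mathbf 1$ has a solution in $\Delta$.*

If each query is answered by a pass over the data, these solvers take time $\Omega(nK^2)$ in the worst case. For $n\ge K^{1.38}$, Theorem 5.2 reaches the same precision in time $\widetilde O(nK)$.

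## 6 Conclusion

Up to logarithmic factors, high-precision class probability matching costs no more than reading the network outputs and solving a linear program of dimension $K$ at current exponents. This gives a worst-case guarantee for the efficiency that motivated CPM. The statistical assumptions of the estimator are unchanged. Our logarithmic factors are large, we have not analyzed bit complexity, and we report no experiments. A natural next question is whether tempering also speeds up practical solvers.

## A Proofs Related to Sections 2, 3 and 4

*Proof of Proposition 2.3.* Since $F(\pi^0)<\infty$, all $a_i\cdot\pi^\star$ are positive. First-order optimality gives $g(\pi^\star)\cdot z\le g(\pi^\star)\cdot\pi^\star=1$ on $\mathcal P$.

Put $\theta_i=(a_i\cdot\pi^\star)/(a_i\cdot\pi)$. Then
$$\sum_i\nu_i\theta_i=g(\pi)\cdot\pi^\star\le1+\varepsilon,\qquad\sum_i\nu_i/\theta_i=g(\pi^\star)\cdot\pi\le1.$$
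Jensen's inequality gives $F(\pi)-F(\pi^\star)=\sum_i\nu_i\log\theta_i\le\varepsilon$. Adding the two bounds and using $\theta+1/\theta-2\ge\log^2\theta$ gives the last assertion. $\square$

To prove Theorem 3.1, define
$$\rho(r):=\max_{z\in\mathcal P}\sum_i\nu_ir_i\,a_i\cdot z.$$
The following lemma shows that each round contracts its logarithm.

**Lemma A.1.** *In the setting of Theorem 3.1, suppose that $\rho(r)\le\varrho$ with $\varrho\ge1$. If $\pi$ minimizes $\Phi_r$ on $\mathcal P_\tau$ up to $\tau^3$, then*
$$G_r(\pi)\cdot z\le\varrho^{1-\kappa}\exp(3R\tau)\qquad\text{for all }z\in\mathcal P.$$

*Proof.* By concavity of $s\mapsto s^{1-\kappa}$,
$$G_r(\pi)\cdot\pi=\sum_i\nu_i(r_i\,a_i\cdot\pi)^{1-\kappa}\le\varrho^{1-\kappa}.\tag{12}$$

Fix $z\in\mathcal P$. Let $z'=(1-R\tau)z+R\tau\pi^0$ and $\pi'=(1-\tau^2)\pi+\tau^2z'$. Both points lie in $\mathcal P_\tau$. Convexity of $\Phi_r$ gives
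$$\tau^3\ge\Phi_r(\pi)-\Phi_r(\pi')\ge\tau^2\,G_r(\pi')\cdot(z'-\pi).\tag{13}$$

Since $a_i\cdot\pi\ge\tau$ and $0\le a_i\cdot z'\le1$, we have
$$(1-\tau^2)\,a_i\cdot\pi\le a_i\cdot\pi'\le(1+\tau)\,a_i\cdot\pi.$$
All the linear forms $a_i$ are nonnegative on $\mathcal P$, and $\kappa\le1$. Comparing Eq. (6) term by term therefore yields
$$G_r(\pi')\cdot z'\ge\frac{1-R\tau}{1+\tau}\,G_r(\pi)\cdot z,\qquad G_r(\pi')\cdot\pi\le\frac{G_r(\pi)\cdot\pi}{1-\tau^2}.$$
Insert these bounds and Eq. (12) into Eq. (13). Since $\varrho\ge1$,
$$G_r(\pi)\cdot z\le\frac{1+\tau}{1-R\tau}\Big(\tau+\frac{\varrho^{1-\kappa}}{1-\tau^2}\Big)\le\varrho^{1-\kappa}\,\frac{(1+\tau)(1+2\tau)}{1-R\tau}.$$
As $R\ge2$ and $R\tau\le1/4$, the logarithm of the last fraction is at most $3\tau+\frac43R\tau\le3R\tau$. $\square$

*Proof of Theorem 3.1.* We have $r_i^0=R\in[1,1/\tau]$. Each later $r_i^m$ is a weighted geometric mean of two numbers in this interval, so it also lies in the interval.

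Define $\varrho_0=R$ and $\varrho_m=\varrho_{m-1}^{1-\kappa}\exp(3R\tau)\ge1$. Clearly $\rho(r^0)\le\varrho_0$. By Eq. (8),
$$\sum_i\nu_ir_i^ma_i=G_{r^{m-1}}(\pi^m).$$
Lemma A.1 and induction give $\rho(r^m)\le\varrho_m$. Summing a geometric series gives
$$\log\varrho_m\le(1-\kappa)^m\log R+3R\tau/\kappa.$$

Next we show that $1/r_i^m\le a_i\cdot\bar\pi^m$. Equality holds for $m=0$. For $m\ge1$, the weighted AM–GM inequality and induction give
$$\frac1{r_i^m}\le\frac{1-\kappa}{r_i^{m-1}}+\kappa\,a_i\cdot\pi^m\le a_i\cdot\bar\pi^m.$$
Hence, for every $z\in\mathcal P$,
$$g(\bar\pi^m)\cdot z\le\sum_i\nu_ir_i^m\,a_i\cdot z\le\varrho_m.\qquad\square$$

*Proof of Lemma 4.1.* We have $\psi(0)=\psi'(0)=0$ and
$$\psi'(t)=1-(1+t)^{-\kappa},\qquad\psi''(t)=\kappa(1+t)^{-1-\kappa}.$$

(a) On $[0,\infty)$, $\psi$ is increasing and convex. Thus $f$ is convex and $f(\lambda t)\ge\lambda f(t)$. Since $\psi'$ is concave, $\psi'(\lambda s)\le\lambda\psi'(s)$ for $s\ge0$. Integrating gives $f(\lambda t)\le\lambda^2f(t)$. The remaining claims follow from $\psi'\le1$, and from $\psi''\ge\kappa/4$ on $[0,1]$.

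(b) Only $-\eta\le t<0$ needs proof. For $0\le s\le\eta$,
$$\frac{\psi''(-s)}{\psi''(s)}\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\le1+5\eta.$$
Integrating twice proves the claim.

(c) Since $\psi''$ is decreasing, $\psi(t)\ge\psi(|t|)$ for $-1<t<0$. It therefore suffices to treat $0\le t\le1/\tau-1$. For $0\le s\le t$, the choice $\kappa=1/\Lambda$ gives $(1+s)^{-\kappa}\ge\tau^\kappa=1/\mathrm e$. Also $\psi'(s)\le s/(1+s)$. Thus
$$\psi'(s)-\psi'(\eta s)\ge\frac s2\,\psi''(s)\ge\frac\kappa{2\mathrm e}\cdot\frac s{1+s}\ge\frac\kappa6\,\psi'(s).$$
Consequently,
$$\psi(\eta t)=\eta\int_0^t\psi'(\eta s)\,ds\le\eta(1-\kappa/6)\psi(t).\qquad\square$$

## B Proofs Related to Section 5

### B.1 Proof of Theorem 5.1

We first bound the small objective $M$ from both sides in terms of $\Phi_r$. This shows that the inner loop achieves Eq. (7), after which Theorem 3.1 applies. Write $\zeta=\tau^5$.

**Lemma B.1.** *Let $r\in[1,1/\tau]^n$ and $\pi\in\mathcal P_\tau$. The hypotheses of Fact 2.4 hold with $B=\tau^{-6}$. If the sparsification succeeds, then $\sum_i\widetilde c_if(1)\le2/\tau$, and every $z\in\mathcal P_\tau$ satisfies*
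$$\Phi_r\big(\pi+\eta(z-\pi)\big)-\Phi_r(\pi)-3\zeta\ \le\ M(z)\ \le\ \eta\big(\Phi_r(z)-\Phi_r(\pi)\big)+2\zeta.$$

*Proof.* Since $r_i\,a_i\cdot\pi\in[\tau,1/\tau]$, we have $\nu_i\tau\le c_i\le\nu_i/\tau$. Together with $\nu_i\ge\sqrt\tau$ and Lemma 4.1(a), this verifies the hypotheses of Fact 2.4. Put
$$D(h)=\sum_ic_if(b_i\cdot h),\quad\widetilde D(h)=\sum_i\widetilde c_if(b_i\cdot h),\quad\check D(h)=\sum_i\widetilde c_i\check f(b_i\cdot h).$$

*Sampling error.* We claim that
$$|\widetilde D(h)-D(h)|\le\eta D(h)+\zeta\qquad\text{whenever }D(h)\le\tau^{-6}.\tag{14}$$
For $D(h)\ge\tau^6$, this is Fact 2.4. If $D(h)=0$, then all $b_i\cdot h$ vanish and $\widetilde D(h)=0$. In the remaining case, choose $\lambda>1$ with $D(\lambda h)=\tau^6$. Then $\widetilde D(h)\le\widetilde D(\lambda h)\le2\tau^6$, so both $D(h)$ and $\widetilde D(h)$ lie in $[0,\zeta]$. This proves Eq. (14).

Because $b_i\cdot\pi=1$ for all $i$, we have $D(\pi)\le1/\tau$. Taking $h=\pi$ in Eq. (14) gives $\sum_i\widetilde c_if(1)\le2/\tau$.

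*Linearization error.* Convexity gives $\check f\le f$. If $t_l\le|t|\le t_{l+1}$, then Eq. (4) gives
$$\check f(t)\ge f(t_l)\ge f(t)/(1+\eta)^2.$$
If $|t|\le t_0$, then $f(t)\le t_0f(1)$. Since $t_0\cdot2/\tau=\zeta$, we obtain
$$\check D(h)\le\widetilde D(h)\le(1+\eta)^2\check D(h)+\zeta\qquad\text{whenever }\max_i|b_i\cdot h|\le1/\tau.\tag{15}$$

Now fix $z\in\mathcal P_\tau$. Put $h=\eta(z-\pi)$ and $s_i=b_i\cdot(z-\pi)\in(-1,1/\tau-1]$. Then $-\eta\le b_i\cdot h\le1/\tau$ and $D(h)\le\tau^{-2}$. Both Eqs. (14) and (15) therefore apply.

*Lower bound on $M$.* Lemma 4.1(b) and $\eta\le1/600$ give
$$\sum_ic_i\psi(b_i\cdot h)\le(1+5\eta)D(h)\le\frac{1+5\eta}{1-\eta}\big[(1+\eta)^2\check D(h)+2\zeta\big]\le(1+9\eta)\check D(h)+3\zeta.$$
Subtracting $G_r(\pi)\cdot h$ and using Eq. (10) proves the first inequality.

*Upper bound on $M$.* Lemma 4.1(c) gives
$$(1+9\eta)\check D(h)\le(1+11\eta)D(h)+2\zeta\le(1+11\eta)(1-\kappa/6)\,\eta\sum_ic_i\psi(s_i)+2\zeta.$$
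Since $\kappa=100\eta$, we have $(1+11\eta)(1-\kappa/6)\le1$. Subtracting $\eta\,G_r(\pi)\cdot(z-\pi)$ and using Eq. (10) with increment $z-\pi$ proves the second inequality. $\square$

*Proof of Theorem 5.1.* Each sparsification uses fresh randomness. By a union bound, all $TJ=O(\Lambda^4)$ of them succeed with probability at least $3/4$. We work on this event.

Consider one inner loop, with $r\in[1,1/\tau]^n$. Let $z^\star$ minimize $\Phi_r$ on $\mathcal P_\tau$, and write $\mathcal E(\pi)=\Phi_r(\pi)-\Phi_r(z^\star)$. If a step selects $z$ and moves from $\pi$ to $\pi^+$, Lemma B.1 gives
$$\Phi_r(\pi^+)-\Phi_r(\pi)\le M(z)+3\zeta\le M(z^\star)+4\zeta\le-\eta\,\mathcal E(\pi)+6\zeta.$$
Thus $\mathcal E(\pi^+)\le(1-\eta)\mathcal E(\pi)+6\zeta$.

Initially $\mathcal E\le2/\tau$, because $-2/\tau\le\Phi_r\le0$ on $\mathcal P_\tau$. Moreover, $(1-\eta)^J\le\tau^5$. After $J$ steps,
$$\mathcal E\le2\tau^4+600\Lambda\tau^5\le\tau^3\big(2\tau+600\tau^{3/2}\big)\le\tau^3.$$
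This is Eq. (7). Since Eq. (8) keeps $r$ in $[1,1/\tau]^n$, the argument applies in every round.

As $(1-\kappa)^T\le\tau$, Theorem 3.1 yields
$$\log\max_{z\in\mathcal P}g(\bar\pi^T)\cdot z\le\tau\log R+3R\tau\Lambda\le4R\sqrt\tau\le\varepsilon/4\le\log(1+\varepsilon).$$

Finally, computing $b_i$, $c_i$, $G_r(\pi)$ and the updates takes $O(N+K)$ operations per step. In Fact 2.4 we have $H=\Lambda^{O(1)}$. This gives the stated time and subsample size. $\square$

### B.2 Proofs of Theorem 5.2 and Corollary 5.3

*Proof of Theorem 5.2.* Normalize the rows, so that Assumption 2.1 holds with $R=K$. We express Eq. (11) as a linear program. Write
$$z=\tau\mathbf 1+(1-K\tau)z',\qquad z'\in[0,1]^K,\quad\mathbf 1\cdot z'=1.$$
For each $i$ with $\widetilde c_i>0$, replace the $\check f$ term by a variable $v_i\in[0,1/\tau]$ subject to
$$v_i\ge f(t_l)+f'(t_l)\big(\pm\eta\,b_i\cdot(z-\pi)-t_l\big)$$
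for both signs and every $l$. The program has $K\Lambda^{O(1)}$ variables and constraints, and its optimum is $\min M$.

All coefficients have magnitude at most $\tau^{-O(1)}$. Indeed, $b_{ik}\le1/\tau$, $\|G_r(\pi)\|_\infty\le1/\tau$, $0\le f'(t_l)\le1$ and $t_l\le2/\tau$. Lemmas B.1 and 4.1(a) also give $\sum_i\widetilde c_i\le16\Lambda/\tau$. After rescaling and padding, the program has the form of Eq. (5), with $d=K\Lambda^{O(1)}\le\tau^{-O(1)}$.

Solve it to precision $\delta$, and normalize the returned $z'$ to sum to one. The constraint violations and this normalization change the objective by at most $\delta\tau^{-O(1)}$. Thus $\delta=\tau^C$, for a sufficiently large absolute constant $C$, gives $z\in\mathcal P_\tau$ with $M(z)\le\min M+\tau^5$. By Fact 2.5, this takes time $K^{2.38}\Lambda^{O(1)}$.

By Theorem 5.1, one run succeeds within time $(N+K^{2.38})\Lambda^{O(1)}$ with probability at least $3/4$. Abort any run that exceeds this budget. Check each output against Definition 2.2 in time $O(N+K)$, and repeat until one passes. The expected number of runs is at most $4/3$. $\square$

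*Proof of Corollary 5.3.* Apply Theorem 5.2 with precision $\varepsilon^2/(4n)$, and put $\widehat w_k=\pi_k/\widehat p(k)$. For any minimizer $\pi^\star$, Proposition 2.3 gives
$$\sum_i\log^2\frac{a_i\cdot\pi}{a_i\cdot\pi^\star}\le\frac{\varepsilon^2}4.\tag{16}$$
Each ratio and its reciprocal therefore lie in $[\exp(-\varepsilon/2),\exp(\varepsilon/2)]\subset[1-\varepsilon,1+\varepsilon]$. This proves (a).

For (b), a nonnegative solution of Eq. (2) gives $\pi^\star\ge0$ with $g(\pi^\star)=\mathbf 1$. Then $\mathbf 1\cdot\pi^\star=g(\pi^\star)\cdot\pi^\star=1$. Hence $\pi^\star$ is a $0$-matching point of $\Delta$, and so a minimizer. Comparing $g(\pi)$ with $g(\pi^\star)$ term by term gives $|g_k(\pi)-1|\le\varepsilon$.

For (c), use $|s-s'|\le|\log s-\log s'|$ on $(0,1]$. Eq. (16) then gives
$$\sigma^2\|\pi-\pi^\star\|_2^2\le\sum_i\big(a_i\cdot(\pi-\pi^\star)\big)^2\le\varepsilon^2/4.\qquad\square$$

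### B.3 Proofs of Theorems 5.4 and 5.5

Both proofs use the same construction. Let $U$ have $L$ rows $U_j\in(-1,1)^K$. Form the $2L$ positive rows $\mathbf 1\pm U_j$, with equal weights. On $\Delta$, their objective is
$$F(\pi)=-\frac1{2L}\sum_j\log\big(1-(U_j\cdot\pi)^2\big)\ge\frac{\|U\pi\|_2^2}{2L}.\tag{17}$$
If $U\pi^\star=0$ for some $\pi^\star\in\Delta$, then $\min F=0$ and $g(\pi^\star)=\mathbf 1$. After normalization, the rows are valid network outputs with uniform source frequencies.

*Proof of Theorem 5.4.* For a threshold $v\in[-d,d]$, consider the $2d+1$ equations
$$u+u'=\mathbf 1,\qquad Eu+s=e,\qquad c\cdot u+s_0=v$$
in nonnegative variables. Add one variable that appears in no equation, and write the system as $C\xi=y$ with $\xi\in\mathbb R_+^{3d+2}$. Let $S=5d^2$ and
$$U=\tfrac14\big(C-y\mathbf 1^\top/S\big).$$
The entries of $U$ lie in $[-\frac12,\frac12]$. For $\xi=S\pi$ with $\pi\in\Delta$, we have $C\xi-y=4S\,U\pi$.

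Suppose $v\ge\mathrm{OPT}$. Then the system has a nonnegative solution whose original coordinates sum to at most $d+d(d+1)+2d\le S$. The extra variable makes the sum exactly $S$, so $U\pi^\star=0$ for some $\pi^\star\in\Delta$. By Proposition 2.3 and Eq. (17), any $\varepsilon$-matching point gives
$$\|C\xi-y\|_\infty\le\delta':=4S\sqrt{(4d+2)\varepsilon}.$$

Choose $\varepsilon$ so that $(d+1)\delta'=\delta/2$. Clipping $u$ to $[0,1]^d$ changes each coordinate by at most $\delta'$. The clipped vector therefore satisfies
$$Eu\le e+\tfrac\delta2\mathbf 1,\qquad c\cdot u\le v+\tfrac\delta2.$$

For a general $v$, run the same procedure and accept $v$ if these inequalities hold. We have shown that every rejected threshold is below $\mathrm{OPT}$. Bisection on $[-d,d]$ thus finds an accepted $v\le\mathrm{OPT}+\delta/2$ in $O(\log(2d/\delta))$ calls. Its vector $u$ solves Eq. (5) to precision $\delta$. $\square$

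*Proof of Theorem 5.5.* We adapt the resisting oracle of Nemirovski and Yudin (1983) and the chain construction of Nesterov (2004). Suppose that the solver makes at most $Q=\lfloor(K-4)/3\rfloor$ queries. Adding dummy queries, we may assume it makes exactly $Q$.

Put $L=Q+2$ and $\alpha=K^{-3/2}$, so that $2L\le K\le n$. For orthonormal vectors $u_0,\dots,u_{Q+1}$ orthogonal to $\mathbf 1$, let
$$U_0=\tfrac12(u_0-\alpha\mathbf 1),\qquad U_j=\tfrac12(u_j-u_{j-1})\quad(1\le j\le Q+1).$$
Use $\lfloor n/(2L)\rfloor\ge n/(4L)$ copies of each row $\mathbf 1\pm U_j$, and fill the remaining rows with $\mathbf 1$. As in Eq. (17), $F(\pi)\ge\|U\pi\|_2^2/(4L)$ on $\Delta$.

The point $\pi^\star=\mathbf 1/K+\alpha\sum_ju_j$ lies in $\Delta$, because $\alpha\sqrt L\le1/K$. It satisfies $U\pi^\star=0$. Thus $\min F=0$ and $g(\pi^\star)=\mathbf 1$.

We choose the vectors while running the solver. Fix $u_0$ first. After receiving query $m$, choose $u_m$ orthogonal to $\mathbf 1$, to the earlier $u_j$, and to all query vectors so far. After receiving the output $\widehat\pi$, choose $u_{Q+1}$ in the same way and also orthogonal to $\widehat\pi$. Each choice imposes at most $3Q+3<K$ linear constraints, so it is possible.

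Query $m$, say $(\pi,h)$, can be answered from $u_0,\dots,u_m$ alone. Indeed, every $j>m$ has $U_j\cdot\pi=U_j\cdot h=0$. Apart from its known weight, the pair $\mathbf 1\pm U_j$ then contributes
$$-2\log(\mathbf 1\cdot\pi),\qquad\frac{2}{\mathbf 1\cdot\pi}\,\mathbf 1,\qquad-\frac{2\,(\mathbf 1\cdot h)}{(\mathbf 1\cdot\pi)^2}\,\mathbf 1$$
to $F(\pi)$, $g(\pi)$ and $\nabla g(\pi)h$, respectively. Neither these values nor whether they are defined depends on $U_j$. The answers are therefore consistent with the final matrix. The row sums do not depend on the $u_j$ either, so normalizing the rows reveals nothing more.

Finally, $\sum_jU_j\cdot\widehat\pi=\frac12(u_{Q+1}\cdot\widehat\pi-\alpha)=-\alpha/2$. By the Cauchy–Schwarz inequality,
$$F(\widehat\pi)\ge\frac{\alpha^2}{16L^2}\ge\frac1{16K^5}>\varepsilon.$$
By Proposition 2.3, $\widehat\pi$ is not $\varepsilon$-matching, which is a contradiction. $\square$
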